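# Reconstructing networks from first return time distributions or eigenvalues is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first return time distribution (FRTD) embedding describes each node of a network by the law of the time a random walk takes to come back to it. We determine the worst-case complexity of inverting this embedding for simple unweighted graphs. First, we turn any Boolean circuit, in polynomial time, into a target list of FRTDs and a target characteristic polynomial. The two targets are realized by the same graphs. These graphs are connected and cubic, and their isomorphism classes correspond bijectively to the satisfying inputs of the circuit. Second, we deduce that, for exact FRTDs and exact spectra alike, realizability is NP-complete, deciding whether a cubic graph is the only realization is coNP-complete, and counting realizations is #P-hard. Finally, for graphs of unbounded degree that need not be connected, we show that matching FRTDs to within $n^{-\delta}$ is NP-hard for every fixed $\delta>0$.

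## 1. Introduction

A structural summary of a network is most useful when it can be run backward. We can efficiently build graphs with a given degree sequence, and much of the use of null models in network science rests on this fact.

Thapar, Lambiotte, and Cantwell [1] introduced a richer summary, which records the first return time distribution of every node. They showed that it lies strictly between the normalized spectrum and the isomorphism class, and they used it to randomize networks. Their Markov chain is slow on large graphs, and they asked for an efficient way to build a network from its FRTDs, even approximately.

The corresponding question for eigenvalues is much older. There are constructions of trees with given eigenvalues and angles [2], heuristics for matching a target spectrum [3], and a large literature on which graphs are determined by their spectrum [4]. Recently Xiang showed that almost all graphs are determined by their generalized spectrum [5]. The closest hardness result we know is that of Borobia and Canogar [6], who proved that the inverse eigenvalue problem for real nonnegative matrices is NP-hard. Prescribing intersection patterns [7] or second-order degree sequences [8] is also hard. We know of no earlier hardness result for the spectra or return times of simple graphs.

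In this work we show that both inverse problems can encode any problem in NP, solution for solution. The satisfying inputs of a circuit become a class of connected cubic graphs that is simultaneously a full cospectrality class and a full FRTD class (Theorem 2.6). The common spectrum and FRTDs can be computed without knowing any member of the class.

The proof has two parts. First, the data must be the same for every solution, at every node and every time. We store a solution in the signs of a 2-lift [9] and arrange for the walks that could reveal it to cancel. This cancellation is known in physics as Aharonov–Bohm caging [10]. Second, the spectrum alone must exclude every unintended graph. For this we adapt the trace formula of Kottos and Smilansky [11], together with Gutkin and Smilansky's idea of identifying edges by independent lengths [12]. Here the lengths are polynomially bounded integers, and nothing is assumed about the competing graph.

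A second construction, with unbounded degrees, tolerates error. It rules out polynomial-time approximate inversion at accuracy $n^{-\delta}$ unless P = NP. It also rules out polynomial-time sampling from the ensemble of [1] at a polynomially large inverse temperature, unless NP = RP. All of these statements concern the worst case.

## 2. Theory

### 2.1. Notation and background

Graphs are finite, simple, and unweighted unless stated otherwise. When we discuss return times they have no isolated nodes. We write $A$ and $D$ for the adjacency and degree matrices and $J$ for an all-ones matrix. The characteristic polynomial is $\det(\lambda-A)$.

Let $f_i(t)$ be the probability that a walk from $i$ first returns at step $t$, and let $F_i(z)=\sum_t f_i(t)z^t$. The renewal equation and Kac's lemma give

$$
\frac1{1-F_i(z)}=d_i\,[(D-zA)^{-1}]_{ii},\qquad F_i'(1)=\frac{2m}{d_i}, \tag{1}
$$

where $m$ counts the edges in the component of $i$. Thus $F_i$ is a rational function computable in polynomial time. We specify an FRTD by its numerator and denominator.

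A *signing* $\sigma$ assigns $\pm1$ to each edge, and $A_\sigma$ is the signed adjacency matrix. In a multigraph the signs of parallel edges are added. The sign of a walk is the product of its edge signs. *Switching* a node negates all its edges. The *2-lift* has two nodes $v^\pm$ for each node $v$, and edges $u^sv^{s\sigma(uv)}$ for $s=\pm$.

Let $Y$ be a matrix indexed by the nodes of a signed multigraph. For each walk of length at most two, say from $u$ to $v$, we call the product of its sign and $Y_{uv}$ a *local entry* of $Y$.

### 2.2. Orthogonal signings

Call the two sides of a bipartite graph *rows* and *columns*. A signing gives a row-by-column matrix $X$. It is *orthogonal* if the rows of $X$ are pairwise orthogonal.

**Lemma 2.1.** *There are an even constant $\Delta$ and a polynomial-time algorithm that maps a Boolean circuit to a connected bipartite graph $\Gamma$, with disjoint marked copies of $K_{4,4}$ called cores, such that:*

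1. *All degrees are even and at most $\Delta$, and the four rows of a core have equal degrees.*
2. *Two rows have zero or two common neighbors, unless they lie in the same core. Two rows, or two columns, of the same core have no common neighbor outside it.*
3. *Switching classes of orthogonal signings correspond bijectively to satisfying inputs, in polynomial time in both directions.*

*Proof.* We begin with the one-in-three constraint $R(x,y,z)$, meaning $x+y+z=1$ for Boolean variables [13]. The clauses $R(e,e_1,e_2)$, $R(e,e_2,e_3)$, $R(e,e_1,e_3)$ force $e=1$ and $e_1=e_2=e_3=0$. Negation is then $R(x,\bar x,e_1)$. The gate $z=x\wedge y$ is expressed, with uniquely determined new variables, by

$$R(z,p,\bar x),\qquad R(z,q,\bar y),\qquad R(p,q,r).$$

The clause $R(x,e_1,e_2)$ makes the output $x$ true. We obtain $m$ clauses, each on three distinct variables, whose solutions correspond bijectively to satisfying inputs.

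Take an $m\times m$ grid whose diagonal nodes are columns, and call its unit squares *faces*. For clause $t$ take a core with rows $a_0,\dots,a_3$ and columns $j_0,\dots,j_3$, and join $a_0$ to $(t,t)$. Call a signing *valid* if every face is negative and every core carries a Hadamard matrix. We maintain the following property:

> Every 4-cycle is a face or lies in a core, and a face shares at most one edge with any other 4-cycle.

The valid signing of the grid is unique up to switching. In a core, let $c_{ri}$ be the sign of the cycle $a_0j_0a_rj_i$, for $1\le r,i\le3$. Valid switching classes of the core correspond to arrays $(c_{ri})$ with exactly one $+$ in each row and column. We read $c_{1i}=+$ as saying that the $i$th variable of the clause is true. It remains to impose two kinds of equality:

- within each core, $c_{2i}=c_{1,i+1}$ with indices modulo three, so that the first row determines the array;
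- between consecutive occurrences of each variable, equality of the corresponding signs.

Each equality says that a closed walk $W$ is positive. For cycles $C,C'$ in one core, use $W=(CC')^3$. For cycles in cores $t\ne t'$, use $W=CPC'P^{-1}$, where $P$ joins their nodes $a_0$ along grid lines through $(t,t),(t',t),(t',t')$. These walks never backtrack, have length $2k\ge16$, and together visit each node a bounded number of times.

For each $W$, add a grid of $4\times(k-4)$ unit squares. Join its $2k$ boundary nodes, in order, to the successive nodes of $W$. Declare its unit squares and the $2k$ squares between it and $W$ to be faces. Each new node has at most one old neighbor. Boundary nodes within distance two in the new grid are within distance two along the boundary. Since $W$ does not backtrack, the displayed property is preserved.

There is an even number of new faces, and each new edge lies in exactly two of them. Hence they can all be negative only if $W$ is positive. Their dual graph is connected, so this is the only obstruction. By Euler's formula for a disc, the solutions then form an affine space over $\mathbb F_2$ whose dimension is the number of new nodes. They therefore form one orbit under switching those nodes. Valid switching classes now correspond bijectively to satisfying inputs.

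Finally, attach a pendant row to each column of odd degree. Then, for each pair of rows with exactly one common neighbor, add a column adjacent to just those two rows. Statement 2 now follows from the displayed property. Orthogonal signings restrict to valid ones, and each valid class extends to exactly one orthogonal class.

Every column has even degree. For a row $a$, the sum $\sum_{j\sim a}(d_j-1)$ counts common neighbors with other rows and is even, so $d_a$ is even too. We equalize the degrees within a core by attaching pendant 4-cycles to its rows. This preserves statements 2 and 3. All degrees remain bounded. ∎

The reason to use orthogonal signings is the following formula. Let $Z$ be diagonal, with entry $\zeta_a$ at row $a$ and a common entry $\zeta$ at all columns. If $XX^T=\operatorname{diag}(w_a)$ and $\rho_a=(\zeta_a-w_a/\zeta)^{-1}$, then $Y=(Z-A_\sigma)^{-1}$ satisfies

$$
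Y_{ab}=\rho_a\delta_{ab},\qquad
Y_{aj}=\frac{\rho_aX_{aj}}{\zeta},\qquad
Y_{jk}=\frac{\delta_{jk}}{\zeta}+\frac1{\zeta^2}\sum_b\rho_bX_{bj}X_{bk}. \tag{2}
$$

In particular, the diagonal of $Y$ does not depend on the signs.

### 2.3. Reducing the degree

Consider a symmetric matrix $A=A_0+M$, where $A_0$ is block diagonal. The matrix $M$ is a signed perfect matching on a set of nodes called *ports*, and its edges join different blocks. Suppose that on the $d_v$ ports of block $v$, the resolvent $(\lambda-A_0)^{-1}$ equals $\alpha I+\beta_vJ$, with $\alpha$ common to all blocks.

Contract each block with $\beta_v\ne0$ to a node, delete the other blocks, and let $C$ be the resulting signed adjacency matrix. Put

$$
\zeta_v=\frac{1-\alpha^2}{\beta_v}-\alpha d_v,\qquad Z=\operatorname{diag}(\zeta_v),\qquad Y=(Z-C)^{-1}.
$$

**Lemma 2.2.** *We have $\det(\lambda-A)=c(\lambda)\det(Z-C)$ with $c\neq0$. Every local entry of $(\lambda-A)^{-1}$ is an affine function of the local entries of $Y$. Neither $c$ nor these functions depend on the signs in $M$.*

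*Proof.* Let $R_0=(\lambda-A_0)^{-1}$, and let $U$ be the incidence matrix between ports and contracted blocks. The port submatrix of $R_0$ is $g=\alpha I+U\beta U^T$, where $\beta=\operatorname{diag}(\beta_v)$. Since $M^2=I$ on the ports,

$$
R:=(\lambda-A)^{-1}=R_0+R_0TR_0,\qquad T=(M-g)^{-1}.
$$

Also $(M-\alpha)^{-1}=(M+\alpha)/(1-\alpha^2)$ and $U^TMU=C$. The matrix determinant lemma gives the first claim, and the Woodbury identity gives

$$
(1-\alpha^2)T=M+\alpha+(M+\alpha)UYU^T(M+\alpha). \tag{3}
$$

For two ports in the same block, the right side involves only local entries of $Y$. Hence so does every entry of $R$ within a block. Now let $xy$ be a matching edge and let $x'$ lie in the block of $x$. The $(x,x')$ entry of $(\lambda-A)R=I$ expresses $\sigma(xy)R_{yx'}$ through entries within that block. This covers the remaining local entries. ∎

If a block is a connected unsigned graph with at least two ports, then $\beta_v>0$ for large $\lambda$, and $\zeta_v\to+\infty$ as $\lambda\to\infty$.

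Call a graph *thin* if it is connected, has girth at least six and degrees two or three, and its nodes of degree three are at mutual distance at least three. A *hub* is a thin graph with marked *terminals* on which its resolvent has the form $\alpha I+\beta J$. The terminals must have degree two and be at distance at least three from each other and from all nodes of degree three.

Attach paths of equal length, called *arms*, to some terminals of a hub. Lengthening the arms by one replaces the resolvent $g$ on their ends by $(\lambda-g)^{-1}$. So on the ends it has the form $\alpha'I+\beta'J$, where $\alpha'$ does not depend on the number of arms.

**Lemma 2.3.** *There are hubs with arbitrarily many terminals.*

*Proof.* Replace every edge of the Petersen graph by a path of length six, and mark the midpoints of its five spokes. Automorphisms act on the spokes as the affine group of $\mathbb F_5$, which is 2-transitive. This gives a hub with five terminals.

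Given a hub with at least $q+2$ terminals, where $q$ is prime, take a copy for every point and line of the projective plane of order $q$. Give each copy $q+1$ arms of length one, and match the arms according to incidence. Mark one unused terminal in each point copy.

In Lemma 2.2 all $\beta_v$ are equal, as are all $\zeta_v$. A marked node has the same $R_0$ entry with every port of its block. So the resolvent on the marked nodes is a linear combination of $I$ and the point submatrix of $U^TTU$. By (3), $U^TTU=(1-\alpha^2)\beta^{-2}Y-\beta^{-1}I$. On the points, $Y=(\zeta-(qI+J)/\zeta)^{-1}$, which is a combination of $I$ and $J$. The new graph is thus a hub with $q^2+q+1$ terminals. Iterating gives $5,13,133,\dots$ terminals. ∎

Fix a hub with at least $\Delta$ terminals, and a constant $h\ge12$ exceeding its number of nodes. A signing is *flat* if every cycle of length at most $h$ is positive.

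**Lemma 2.4.** *From a circuit one can compute in polynomial time a thin graph $B$, a rational function $\chi_B$, and a table of rational functions, with the following properties. Switching classes of flat signings of $B$ with $\det(\lambda-A_\sigma)=\chi_B$ correspond bijectively to satisfying inputs. For each such signing, the table lists the local entries of $(\lambda-A_\sigma)^{-1}$.*

*Proof.* Start with $\Gamma$. Raise every column degree to $\Delta$ by adding dummy rows, each joined to a single column by a double edge. Replace every node by a copy of the hub, with one arm of length $h$ for each incident edge. Join the ends of corresponding arms to obtain $B$.

The cycles of length at most $h$ are exactly those within hubs. So a flat signing can be switched to be positive except on the joining edges, and its class is a switching class of the enlarged $\Gamma$. Let $X$ be the corresponding matrix. In Lemma 2.2 all columns share one value $\zeta$, so

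$$
\det(\lambda-A_\sigma)=c_1(\lambda)\det\!\big(\operatorname{diag}(\zeta_a)-XX^T/\zeta\big),
$$

with $c_1$ independent of $\sigma$. Put $w_a=d_a$ for original rows and $w_a=0$ for dummy rows, and define $\chi_B=c_1\prod_a(\zeta_a-w_a/\zeta)$.

For large $\lambda$ the last matrix is positive definite, and $(XX^T)_{aa}\ge w_a$. By Hadamard's inequality its determinant is at most $\prod_a(\zeta_a-w_a/\zeta)$, with equality exactly when $XX^T=\operatorname{diag}(w_a)$. This means that $\Gamma$ is signed orthogonally and that each double edge has opposite signs. The latter choice is unique up to switching the dummy row. Lemma 2.1 gives the bijection.

By Lemma 2.2, it remains to compute the local entries of $Y$ without knowing the signs. Equation (2) does this directly, except for walks $j,a,k$ through a row, with $j\ne k$. For these we need

$$\sum_b\rho_bX_{aj}X_{ak}X_{bj}X_{bk}.$$

If $j,k$ lie in one core, only its four rows contribute. Their values $\rho_b$ agree, and the columns of a Hadamard matrix are orthogonal, so the sum is zero. Otherwise each contributing row $b\ne a$ shares exactly $j,k$ with $a$ and contributes $-\rho_b$, while $a$ contributes $\rho_a$. ∎

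### 2.4. Cubic graphs

Let $B$ be thin, and let $v_1,\dots,v_s$ be its nodes of degree two. Take the 2-lift defined by $\sigma$, and add a node $o_i$ adjacent to $v_i^+$ and $v_i^-$ for each $i$. All edges so far are *plain*, or of type $0$. Add a cycle $o'_1\cdots o'_s$ and the edges $o_io_i'$, and give these $2s$ edges the distinct types $1,\dots,2s$. Call the resulting cubic graph $H_\sigma$.

Set $\Theta=h(2s)^h+1$ and

$$
\epsilon_i=\sum_{e=1}^h i^e\Theta^e,\qquad \Lambda=8h^2\epsilon_{2s},\qquad \ell_i=\Lambda+2h\epsilon_i .
$$

These lengths are even, polynomially bounded, and lie in $[\Lambda,(1+1/(4h))\Lambda]$. Distinct multisets of at most $h$ types have total lengths differing by at least $2h$. Indeed, the total determines the size of the multiset and, in base $\Theta$, its first $h$ power sums.

A *diamond* is $K_4$ minus an edge. A *wire of length $\ell$* is a string of $\ell$ diamonds inserted into an edge. Let $G_\sigma$ be obtained from $H_\sigma$ by replacing each node by a triangle and each edge of type $i$ by a wire of length $\ell_i$. This is a connected cubic graph of polynomial size. Write $G_+$ for the all-positive signing, and put $K=3h\ell_{2s}+5h$.

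**Lemma 2.5.** *A cubic graph has the same traces $\operatorname{tr}A^k$, $0\le k\le K$, as $G_+$ if and only if it is isomorphic to $G_\sigma$ for a flat signing $\sigma$. Two graphs $G_\sigma$ are isomorphic if and only if their signings are switching equivalent.*

The proof is in Appendix A. We can now prove the main result.

**Theorem 2.6.** *A polynomial-time algorithm maps any Boolean circuit to a monic integer polynomial $\chi$, of some degree $n$, and rational functions $F_1,\dots,F_n$, such that the following are equivalent for every graph $G$.*

1. *$G$ has characteristic polynomial $\chi$.*
2. *The FRTDs of $G$ are generated by $F_1,\dots,F_n$, in some order.*
3. *$G$ is isomorphic to $G_x$ for a satisfying input $x$.*

*Here the graphs $G_x$ are connected, cubic, and pairwise non-isomorphic. One can pass from $x$ to $G_x$, and from any copy of $G_x$ to $x$, in polynomial time.*

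*Proof.* Take $B$ from Lemma 2.4, and let $G_x=G_\sigma$ for the signing corresponding to $x$. These graphs are non-isomorphic by Lemma 2.5. The wire lengths identify the nodes $o_i$, and hence the signing and $x$.

Exchanging the two sheets of the lift is an automorphism of $G_\sigma$, so its adjacency matrix splits into even and odd parts. The even part does not depend on $\sigma$. The odd part has a triangle for each node of $B$ and a wire for each edge, with the sign on the wire's middle edge. At each $v_i$ it has one more wire, which ends in a node with diagonal entry $-1$.

Cut all these wires at their middle edges. By symmetry, a triangle with three half-wires has port resolvent $\alpha I+\beta J$. On a mode whose amplitudes on the three arms sum to zero, it acts as one half-wire ending in a diagonal entry $-1$. So the terminal half-wires have port resolvent exactly $\alpha$. Lemma 2.2 therefore applies, with $C=A_\sigma$ and $Z=\zeta(\lambda)I$ for a nonconstant $\zeta$. It gives

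$$
\det(\lambda-A(G_\sigma))=c_2(\lambda)\det(\zeta(\lambda)-A_\sigma), \tag{4}
$$

and expresses the diagonal of the resolvent of $G_\sigma$ through the local entries of $(\zeta-A_\sigma)^{-1}$.

Substitute $\chi_B$ and the table of Lemma 2.4. This yields candidates $\chi$ and $R_{ii}$, and then $F_i$ through $(1-F_i(z))^{-1}=(3/z)R_{ii}(3/z)$. The computation uses determinants of polynomial size and a bounded number of compositions, so it takes polynomial time. If $x$ is satisfying, these are the true data of $G_x$.

Next check, in polynomial time, that:

- $\chi$ is a monic integer polynomial of degree $n=|V(G_+)|$, with largest real root $3$ and the same first $K$ power sums as $G_+$;
- $\sum_iR_{ii}=\chi'/\chi$;
- each $F_i$ is defined, has $F_i'(1)=n$, and has coefficient $1/3$ at $z^2$.

If a check fails, the circuit is unsatisfiable, and we output the unrealizable data $\chi=\lambda^2+1$, $F_1=F_2=z$. Suppose the checks pass. We already know that 3 implies 1 and 2.

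Assume 2. By (1), every component of $G$ is regular and has $n$ nodes. Since $f_i(2)=1/3$, the graph is cubic. The second check then gives 1.

Assume 1. The average degree and the largest eigenvalue of $G$ both equal three, so $G$ is cubic. Lemma 2.5 gives $G\cong G_\sigma$ with $\sigma$ flat. By (4), $A_\sigma$ has characteristic polynomial $\chi_B$, and Lemma 2.4 gives 3. ∎

**Corollary 2.7.** *Let the data of a graph be either its exact list of FRTDs or its characteristic polynomial.*

1. *Deciding whether given data belong to some graph is NP-complete.*
2. *Finding such a graph is NP-hard, even under the promise that a connected cubic one exists.*
3. *Deciding whether a connected cubic graph is determined up to isomorphism by its data is coNP-complete.*
4. *Counting the isomorphism classes with given data is #P-hard.*

*Proof.* The data of a graph are computable in polynomial time, so Theorem 2.6 gives 1, 2, and 4. For 3, replace a circuit $\phi(x)$ by

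$$(y=0\text{ and }x=0)\quad\text{or}\quad(y=1\text{ and }\phi(x)). \tag{5}$$

This has a known satisfying input, whose graph is determined by its data exactly when $\phi$ is unsatisfiable. A non-isomorphic graph with the same data is a checkable certificate, because isomorphism of bounded-degree graphs is decidable in polynomial time [14]. ∎

The Laplacian and signless Laplacian spectra each determine whether a graph is cubic [4], so the corollary holds for them too.

## 3. Generating networks from FRTDs

### 3.1. Approximate inversion

Define the distance between two graphs as the least expected total variation distance between the FRTDs of a uniform node of each, over all couplings of the two nodes. For graphs of equal size this is the unlabelled distance of [1], by Birkhoff's theorem.

**Theorem 3.1.** *There are a constant $c$ and a polynomial-time algorithm that maps a circuit to a list of $N$ rational functions with the following property. Each satisfying input $x$ gives a connected $N$-node graph $L_x$ with these FRTDs. If the circuit is satisfiable, every graph, of any size, within distance $N^{-c}$ of $L_x$ has a component isomorphic to $L_y$ for a satisfying input $y$. One can pass between $y$ and $L_y$ in polynomial time.*

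*Proof.* Take the 2-lift of a signing of $\Gamma$. For each column $j$, add $\Delta+1-d_j$ *tags*, each adjacent to $j^+$ and $j^-$. Assign distinct, polynomially bounded primes exceeding $10\Delta^2$ to the rows and tags. Attach leaves so that each lifted row and each tag has its prime as its degree. We call these nodes *anchors*. Let $L_x$ be this graph for the signing corresponding to $x$. The primes identify the rows and columns, so $L_x$ determines $x$.

The even part of $D-zA$ does not depend on the signs, and tags do not occur in the odd part. After the leaves are eliminated, the odd part has the common diagonal entry $\Delta+1$ on columns. Equations (1) and (2), with $zX$ in place of $X$, therefore give all FRTDs without knowledge of $x$.

Let $L=L_x$ have $m$ edges, and let $G$ be a graph on $n$ nodes within distance $\varepsilon$ of it. Put $S=200N^3$. We choose $\eta$, and then $\varepsilon$, to be sufficiently small inverse powers of $N$. A node of $G$ is *good* if its FRTD is within $\eta$ of that of some node of $L$. At most $\varepsilon n/\eta$ nodes are not good.

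*Finding a small component.* At least $n/(2N)$ nodes are within $\eta$ of one fixed anchor of $L$. They have $f_i(2)\ge3/4$, so at least half their neighbors are leaves. Their degrees thus sum to at most $2n$, and at least $n/(4N)$ of them have degree at most $8N$. For such a node, (1) gives

$$
d_i(1-F_i(z))=\min_{\varphi_i=1}\Big(z\sum_{uv\in E}(\varphi_u-\varphi_v)^2+(1-z)\sum_ud_u\varphi_u^2\Big).
$$

Take $z=1-S^{-2}$, and suppose $i$ lies in a connected set of $S$ nodes. Either $\varphi\ge1/2$ throughout that set, or $\varphi$ drops by $1/2$ along a path of length below $S$. In both cases the minimum is at least $1/(8S)$. Hence $1-F_i(z)\ge1/(64NS)$. But comparison with $L$ gives $1-F_i(z)\le N^2/S^2+\eta$, a contradiction.

So these nodes lie in components with fewer than $S$ nodes. If $S\varepsilon/\eta<1/(4N)$, one such component $G'$ has only good nodes. Assign to each of them a node of $L$ within $\eta$, keeping the fixed anchor for one of them.

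*Recovering degrees.* Expected hitting times in $G'$ and $L$ are below $S^3$, so their return times have exponential tails on that scale. Corresponding mean return times thus differ by $O(\eta S^3\log(1/\eta))$. They are fractions with denominators below $S$, so they are equal.

By (1), degrees in $G'$ are $\kappa=|E(G')|/m$ times the corresponding degrees in $L$. Since $G'$ contains a leaf, $1/\kappa$ is an integer. It divides the prime $P$ of our anchor. If it were $P$, then $G'$ would be a single edge, whose mean return time is $2<2m/P$. Hence $\kappa=1$.

The value of $f_i(2)$ now shows that every node has at most $2\Delta+1$ neighbors that are not leaves. Thus $f_i(2)$ and $f_i(4)$ have polynomially bounded denominators, and they too agree exactly with their targets.

*Recovering edges.* We have $d_if_i(2)=\sum_{u\sim i}1/d_u$. The primes in this denominator force each column node to have exactly the prescribed neighbor degrees. They also forbid edges between anchors. The same equation then fixes the numbers of leaves and column nodes adjacent to each anchor.

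Let $i$ be a node of row type $a$, and let $M_{iu}$ count common neighbors. Then

$$
d_i(\Delta+1)^2f_i(4)=\sum_{u\ne i}M_{iu}^2/d_u .
$$

For each prime $P'$, the sum of $M_{iu}^2$ over nodes $u\ne i$ of degree $P'$ is at most $\Delta^2<P'$. It is therefore determined by $f_i(4)$. For a tag of a column $j\sim a$ the sum is one, so $i$ has exactly one neighbor of type $j$.

As $\Gamma$ is connected, all row and column types consequently occur the same number $\nu$ of times, and each tag occurs $\nu/2$ times. Since $G'$ has $m$ edges, $\nu=2$. Thus $G'$ comes from a signing of $\Gamma$.

Finally, if rows $a,b$ share $k$ columns, then $M_{a^+b^+}+M_{a^+b^-}=k$. The sum of their squares is $k^2/2$, as it is in $L$. The two counts are equal, so the rows are orthogonal. ∎

**Corollary 3.2.** *Fix $\delta>0$. Unless P = NP, no polynomial-time algorithm takes the FRTDs of an arbitrary $n$-node graph and returns a graph within distance $n^{-\delta}$ of it. For $\delta\ge c$ this holds even for connected inputs.*

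*Proof.* Repeat the list of Theorem 3.1 until its length $n$ is at least $N^{c/\delta}$. For a satisfiable circuit this is the list of a disjoint union of copies of $L_x$. Run the algorithm for its time bound, decode the components of its output, and test the resulting inputs. This decides satisfiability. ∎

### 3.2. Network randomization

The ensemble of [1] gives a graph $G'$, with the same nodes and number of edges as $G$, probability proportional to $e^{-\beta d(G,G')}$. Here $d$ is the average total variation distance between the full FRTDs, with labels fixed. As before, we exclude isolated nodes. Sampling remains hard even though the sampler is given $G$ itself.

**Corollary 3.3.** *Unless NP = RP, no randomized polynomial-time algorithm samples this ensemble to total variation error $1/4$ for every connected $N$-node graph $G$ at $\beta=N^{c+3}$.*

*Proof.* Let $G=L_x$ for the known input of (5). If $d(G,G')\le N^{-c}$, then $G'$ is some $L_y$, and each node is within $\eta$ of its target. As above, their mean return times and values of $f(2)$ agree. These determine a node of $L_x$ up to automorphism, so $d(G,G')=0$.

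All other graphs have total weight at most $2^{N^2}e^{-N^3}$. Every $L_y$ has the same number of automorphisms, generated by leaf permutations and the exchange of sheets. So all satisfying inputs contribute equally many graphs at distance zero. If $\phi$ is satisfiable, a sample reveals a solution with probability at least $1/5$. ∎

## 4. Discussion

The FRTD embedding contains strictly more information than the normalized spectrum, but in the worst case that information does not make reconstruction tractable. Already for cubic graphs, one class can encode an arbitrary search problem under both invariants. Unless P = NP, an efficient generator of the kind requested in [1] must restrict its inputs or accept a coarser match.

Our graphs are specially constructed and the polynomial bounds have large exponents. The results are compatible with the conjecture of [1] that almost every graph is determined by its FRTDs. We have not proved approximate hardness at bounded degree, or hardness when the output may carry arbitrary edge weights. Those questions, and the complexity of inversion at a fixed constant accuracy, are left open here.

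## Appendix A. Proof of Lemma 2.5

Let $G$ be cubic, with the same traces as $G_+$ up to order $K$.

### A.1. Triangles and diamonds

In a cubic graph, two triangles that meet share an edge. So the nodes split into $k$ components $K_4$, $n_\diamond$ diamonds, $n_\triangle$ isolated triangles, and $n_0$ nodes in no triangle. The number of triangles is $T=4k+2n_\diamond+n_\triangle$.

Let $N_6$ count closed walks of length six that are cyclically non-backtracking. The Ihara–Bass formula [15] gives

$$N_6=\operatorname{tr}(A^6-12A^4+36A^2-15I).$$

Each triangle contributes six such walks, and each pair of triangles sharing an edge contributes twelve more. Hence $N_6\ge6T+12(n_\diamond+6k)$, and

$$n-4T+N_6/6\ \ge\ n_0+4k.$$

The left side is determined by the traces. It vanishes for $G_+$, which has no other such walks. Thus $n_0=k=0$, and $n,T$ determine $n_\diamond,n_\triangle$.

As in the structure theory of claw-free cubic graphs [16], $G$ now consists of triangles joined by wires, together with components that are rings of diamonds. Its *skeleton* $H$ is the cubic multigraph whose nodes are the isolated triangles and whose edges are the wires.

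### A.2. A trace formula

We work with formal series in $u=1/\lambda$. Put $\xi=2/(\lambda-1)$, and define $\gamma$ and $w$ by

$$
w=\lambda-\gamma,\qquad \gamma^{-1}=\lambda-\frac{\xi w}{w-\xi},\qquad \gamma=u+2u^3+2u^4+O(u^5).
$$

Write $A=A_0+M$, with the triangles and diamonds as blocks, and let $\Pi$ project onto the ports. Let $g$ be the port submatrix of $(\lambda-A_0-\gamma\Pi)^{-1}$, and set $S=(1-\gamma^2)g-\gamma I$. The identity $(I-g(M-\gamma))(M+\gamma)=M-S$ gives

$$
\det(\lambda-A)=\frac{\det(\lambda-A_0-\gamma\Pi)}{\det(I+\gamma M)}\,\det(I-MS).
$$

The first factor depends only on $n_\diamond$ and $n_\triangle$. So $W=-\log\det(I-MS)$ agrees for $G$ and $G_+$ through order $u^K$.

On a diamond, our choice of $\gamma$ makes the diagonal of $S$ zero. Call its off-diagonal entry $\theta$. On a triangle, call the off-diagonal entry $t$ and the diagonal entry $r$. Inverting the two blocks gives

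$$
\theta=\frac{(1-\gamma^2)\xi}{w(w-2\xi)}=2u^3+\cdots,\qquad
t=\frac{1-\gamma^2}{(w-2)(w+1)}=u^2+\cdots,
$$

$$
r=t\theta\,\frac{w\gamma-2}{1-\gamma^2}=-t\theta\,\big(1-2u^3+O(u^4)\big). \tag{6}
$$

Expanding $W=\sum_k\operatorname{tr}(MS)^k/k$ gives a sum over *orbits*. These are closed walks in $H$ up to cyclic shift, and circuits of the rings. A walk with $k$ steps, $b$ immediate reversals, and total wire length $L$ contributes $t^{k-b}r^b\theta^L$. This has order $2k+3b+3L$ and leading sign $(-1)^b$. A ring circuit through $L$ diamonds contributes $\theta^L$. An orbit that repeats a primitive one $j$ times has its contribution divided by $j$.

### A.3. Wire lengths

The *bounce* along a wire of length $\ell$ goes there and back. It contributes $r^2\theta^{2\ell}$, of order $6\ell+10$.

Any other orbit with a reversal has larger order than some other orbit. If it has $k=3$ and $b=1$, it contains a loop, which has smaller order. Otherwise $2k+3b>10$, and the bounce along the reversed wire has smaller order.

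So all orbits of least order have positive leading coefficients and cannot cancel. In $G_+$ the least order is $6\Lambda+10$, and hence the same holds in $G$. In particular, every wire of $G$ has length at least $\Lambda$.

Put $\Omega=6\ell_{2s}+13$, which is below both $9\Lambda$ and $K$. Through order $\Omega$, the only orbits in $G$ are bounces and single circuits of rings, loops, or pairs of parallel wires. The last three contribute $\theta^\ell$, $t\theta^\ell$, and $t^2\theta^{\ell+\ell'}$. Call a bounce *allowed* if its wire has one of the lengths $\ell_i$. Only allowed bounces occur in $G_+$ through this order. Thus the sum of the other contributions in $G$ lies in their span, modulo $u^{\Omega+1}$.

Comparing orders modulo three, another orbit can have the order of an allowed bounce only if it is a parallel pair with $\ell+\ell'=2\ell_i+2$. In that case subtract the bounce. By (6),

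$$
t^2\theta^{2\ell_i+2}-r^2\theta^{2\ell_i}=t^2\theta^{2\ell_i+2}\big(4u^3+O(u^4)\big),
$$

which has a positive leading coefficient at the odd order $6\ell_i+13\le\Omega$.

Every remaining summand now starts with a positive coefficient, at an order where no allowed bounce starts. A nonempty sum of such series cannot lie in the span of the allowed bounces. So there are no such orbits.

It follows that $G$ and $G_+$ have equally many wires of each length $\ell_i$. These use up all the diamonds, so $G$ has no other wires and no rings. Loops or parallel pairs made of these wires would have order at most $\Omega$. Hence $H$ is simple, and each of its edges has a type.

### A.4. The skeleton

The *content* of a closed walk is its multiset of edge types. Walks with more than $h$ steps have order above $K$. Shorter walks have order at most $K$, and by the choice of lengths their order determines both their content and their number of reversals. Comparing coefficients successively, we conclude:

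> For each content of size at most $h$ and each number of reversals, $H$ and $H_+$ have equally many closed walks.

In particular, $H$ has no cycle of length three or four, and the same pairs of types meet in $H$ as in $H_+$. Each nonzero type occurs once. The three types meeting at $o_i'$ meet pairwise in $H$ and do not form a triangle, so they share a node. This recovers the cycle $o_1'\cdots o_s'$ and the nodes $o_i$, each with two plain edges.

Consider walks with two reversals that use $o_io_i'$ twice, $o_jo_j'$ twice, and otherwise only plain edges. They must reverse at $o_i'$ and $o_j'$. So they consist of a non-backtracking plain walk from $o_i$ to $o_j$ and another one back. The shortest such orbits give the plain distance from $o_i$ to $o_j$ and the square of the number of shortest paths. Since $h\ge12$, these agree with $H_+$ for distances up to four.

No two nodes $o_i$ are within plain distance two, so their plain neighbors form disjoint pairs. Name these $v_i^\pm$. Two pairs are joined by two edges if $v_i\sim v_j$ in $B$, and by none otherwise. The two edges form a matching, since $H$ has no 4-cycle.

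Suppose $v_i,v_j,v_k$ are the neighbors of a node $v$ of degree three in $B$. Each of $v_i^\pm$ has exactly one unnamed neighbor, and these two neighbors are distinct. There are two plain paths of length four from $o_i$ to $o_j$, and their middle nodes must be unnamed. So each of those two neighbors is adjacent to one of $v_j^\pm$, and likewise to one of $v_k^\pm$. Name them $v^\pm$. This accounts for all nodes of $H$, and hence $H=H_\sigma$ for some signing $\sigma$.

If every cycle in a subgraph of $B$ is positive, then switching identifies the lifts of that subgraph under $\sigma$ and under $+$. Suppose a shortest negative cycle has length $k\le h$. Group the closed walks of length $k$ by their projections, identifying $v^+$ with $v^-$. The counts in $H_\sigma$ and $H_+$ agree, except over negative $k$-cycles, where $H_\sigma$ has none and $H_+$ has some. This contradicts the equality of counts, so $\sigma$ is flat.

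Conversely, if $\sigma$ is flat, the same grouping shows that all counts through length $h$ agree. The trace formula then gives equal traces through order $K$.

Finally, an isomorphism between two graphs $G_\sigma$ preserves wire lengths. It therefore fixes each $o_i$ and preserves each pair $v^\pm$, so it is a switching. Every switching gives an isomorphism. ∎
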